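# Real and Complex Null Space Properties via a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Gribonval showed that, for a matrix with real entries, the real and complex null space properties relative to a given index set are equivalent, and likewise for the stable versions with the same constant. Their proof relies on duality and on perimeters of convex sets, and later proofs integrate over rotations. We give a proof that uses only finite sums. A telescoping identity exhibits each complex null space inequality as a sum of finitely many real ones.

Foucart et Gribonval ont montré que, pour une matrice à coefficients réels, les propriétés du noyau réelle et complexe relatives à un ensemble d'indices donné sont équivalentes, de même que leurs versions stables avec la même constante. Leur preuve repose sur la dualité et sur des périmètres de convexes, et les preuves ultérieures sur une intégration par rapport aux rotations. Nous donnons une preuve qui n'utilise que des sommes finies. Une identité télescopique fait apparaître chaque inégalité complexe comme somme d'un nombre fini d'inégalités réelles.

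---

The subject of this note is the reconstruction of a sparse vector $\mathbf{x}$ from the data $\mathbf{y}=A\mathbf{x}$, where $A\in\mathbb{R}^{m\times N}$, by means of the program

$$(\mathrm{P}_1)\qquad \text{minimize }\ \|\mathbf{z}\|_1\quad\text{subject to } A\mathbf{z}=\mathbf{y}.$$

Fix $S\subseteq\{1,\dots,N\}$, with complement $\overline S$, and let $\mathbf{u}_S$ denote the restriction of a vector $\mathbf{u}$ to $S$. The program has $\mathbf{x}$ as its only solution for every $\mathbf{x}$ supported on $S$ exactly when $\|\mathbf{u}_S\|_1<\|\mathbf{u}_{\overline S}\|_1$ for all nonzero $\mathbf{u}\in\ker A$, see [2, 5]. This is the *null space property*. Its *stable* version, which governs the reconstruction of approximately sparse vectors, requires $\|\mathbf{u}_S\|_1\le\rho\,\|\mathbf{u}_{\overline S}\|_1$ for a given $0<\rho<1$. We borrow from [3] the symbol '$\prec$', to be read throughout as '$<$' or throughout as '$\le\rho$'. Over the real numbers, the property is

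$$\sum_{j\in S}|u_j|\ \prec\ \sum_{\ell\in\overline S}|u_\ell|\qquad\text{for all }\mathbf{u}\in\ker_{\mathbb R}A\setminus\{0\}.\tag{1}$$

As $A$ is real, its complex null vectors are the $\mathbf{v}+i\mathbf{w}$ with $\mathbf{v},\mathbf{w}\in\ker_{\mathbb R}A$. Over the complex numbers, the property is therefore

$$\sum_{j\in S}\sqrt{v_j^2+w_j^2}\ \prec\ \sum_{\ell\in\overline S}\sqrt{v_\ell^2+w_\ell^2}\qquad\text{for all }(\mathbf{v},\mathbf{w})\in(\ker_{\mathbb R}A)^2\setminus\{(0,0)\}.\tag{2}$$

The equivalence of (1) and (2) is due to Foucart and Gribonval [3]. They obtain an inclusion between two polygons from the Hahn–Banach theorem, and conclude with the monotonicity of the perimeter and a formula for the perimeter of a planar zonotope. The simplest proof we know in the literature is that of Foucart and Rauhut [4, Theorem 4.7], see also Lai and Liu [7]. After setting aside the case where $\mathbf{v}$ and $\mathbf{w}$ are linearly dependent, it applies (1) to $\cos\theta\,\mathbf{v}+\sin\theta\,\mathbf{w}$, writes each $(v_j,w_j)$ in polar form, and integrates over $\theta$, using that $\int_{-\pi}^{\pi}|\cos(\theta-\theta')|\,d\theta$ does not depend on $\theta'$. Such averaging is a classical device for operators on $L_p$, see [9, 6].

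The proof below keeps the idea of adding up instances of (1), but it needs only finitely many of them. The averaging proof is already short, and what we gain over it is mainly in the tools rather than in the length. There is no integral, limit, or duality, and no separate case for dependent vectors. The one fact used is that the increments of a monotone sequence telescope.

The key identity (3) is a finite counterpart of $\int_{-\pi}^{\pi}|\cos\theta|\,d\theta=4$. Its geometric content is classical: a centrally symmetric convex polygon is a Minkowski sum of segments parallel to its edges, which is one way to embed normed planes in $L_1$, see [1, 8, 10]. Our contribution is to apply it to a polygon chosen according to $\mathbf{v}$ and $\mathbf{w}$, for which it gives all the moduli $\sqrt{v_j^2+w_j^2}$ exactly. None of the cited results is used in the proof.

**Theorem 1** (Foucart and Gribonval)**.** Let $A\in\mathbb{R}^{m\times N}$ and $S\subseteq\{1,\dots,N\}$. Then (1) holds if and only if (2) holds, both in the strict form and in the stable form with any fixed $0<\rho<1$.

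*Proof.* Taking $\mathbf{w}=0$ in (2) gives (1). Conversely, assume (1), let $\mathbf{v},\mathbf{w}\in\ker_{\mathbb R}A$ be not both zero, and put $\mathbf{b}_j:=(v_j,w_j)\in\mathbb{R}^2$. Mark on the unit circle the points $\pm\mathbf{b}_j/\|\mathbf{b}_j\|_2$ for all $\mathbf{b}_j\neq0$, and call them $\mathbf{p}_0,\mathbf{p}_1,\dots,\mathbf{p}_n=\mathbf{p}_0$ in the order of one turn around the circle.

If $\mathbf{b}_j\ne0$, the numbers $\langle\mathbf{p}_k,\mathbf{b}_j\rangle$ increase from $-\|\mathbf{b}_j\|_2$ to $\|\mathbf{b}_j\|_2$ along the half-circle from $-\mathbf{b}_j/\|\mathbf{b}_j\|_2$ to $\mathbf{b}_j/\|\mathbf{b}_j\|_2$, and they decrease back along the other half. On each half, the absolute increments telescope to $2\|\mathbf{b}_j\|_2$. Hence

$$\sum_{k=1}^n\big|\langle\mathbf{p}_k-\mathbf{p}_{k-1},\mathbf{b}_j\rangle\big|=4\,\|\mathbf{b}_j\|_2,\tag{3}$$

which also holds if $\mathbf{b}_j=0$.

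The vector $\mathbf{u}^k$ with entries $u^k_j:=\langle\mathbf{p}_k-\mathbf{p}_{k-1},\mathbf{b}_j\rangle$ is a real linear combination of $\mathbf{v}$ and $\mathbf{w}$, so it lies in $\ker_{\mathbb R}A$. By (3), the $\mathbf{u}^k$ are not all zero. Adding the inequalities (1) for the nonzero ones gives

$$4\sum_{j\in S}\|\mathbf{b}_j\|_2=\sum_{k=1}^n\|\mathbf{u}^k_S\|_1\ \prec\ \sum_{k=1}^n\|\mathbf{u}^k_{\overline S}\|_1=4\sum_{\ell\in\overline S}\|\mathbf{b}_\ell\|_2 ,$$

and this is (2). □

**Remark.** The proof turns a complex counterexample into an explicit real one. The marked points come in antipodal pairs, so $n$ is even, $n\le 2N$, and $\mathbf{u}^{k+n/2}=-\mathbf{u}^k$ for $1\le k\le n/2$. Thus, if $(\mathbf{v},\mathbf{w})$ violates (2), then one of the nonzero vectors among $\mathbf{u}^1,\dots,\mathbf{u}^{n/2}$ violates (1). These at most $N$ candidates are found by sorting the marked points, and they depend neither on $S$ nor on $\rho$.

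**Remark.** The argument does not rely on rotation invariance, and Theorem 1 remains true when $\sqrt{v_j^2+w_j^2}$ is replaced by $\|(v_j,w_j)\|$ for any norm $\|\cdot\|$ on $\mathbb{R}^2$. For each $\mathbf{b}_j\neq0$, choose $\mathbf{f}_j$ of dual norm one with $\langle\mathbf{f}_j,\mathbf{b}_j\rangle=\|\mathbf{b}_j\|$. Let the $\mathbf{p}_k$ be the vertices, in cyclic order, of the convex hull of the points $\pm\mathbf{f}_j$, a segment being traversed back and forth. On this polygon, $\langle\cdot,\mathbf{b}_j\rangle$ has extreme values $\pm\|\mathbf{b}_j\|$, and it is monotone along the two boundary arcs joining a minimizing vertex to a maximizing one. So (3) holds for $\|\cdot\|$, and the rest of the proof is unchanged. This extension can also be deduced from the embedding theorem of Lindenstrauss [8], made explicit by Pinelis [10].

Telescoping is tied to the plane and to the exponent $1$, however. It does not recover the results of Lai and Liu [7] on $\ell_q$-minimization with $0<q<1$, or on three or more jointly sparse vectors.

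## References

[1] E. D. Bolker, A class of convex bodies, Trans. Amer. Math. Soc. 145 (1969), 323–345.

[2] D. Donoho, M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, Proc. Natl. Acad. Sci. USA 100(5) (2003), 2197–2202.

[3] S. Foucart, R. Gribonval, Real versus complex null space properties for sparse vector recovery, C. R. Acad. Sci. Paris, Ser. I 348 (2010), 863–865.

[4] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[5] R. Gribonval, M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal. 22(3) (2007), 335–355.

[6] O. Holtz, M. Karow, Real and complex operator norms, arXiv:math/0512608.

[7] M.-J. Lai, Y. Liu, The null space property for sparse recovery from multiple measurement vectors, Appl. Comput. Harmon. Anal. 30 (2011), 402–406.

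[8] J. Lindenstrauss, On the extension of operators with a finite-dimensional range, Illinois J. Math. 8 (1964), 488–499.

[9] J. Marcinkiewicz, A. Zygmund, Quelques inégalités pour les opérations linéaires, Fund. Math. 32 (1939), 115–121.

[10] I. Pinelis, Explicit additive decomposition of norms on $\mathbb{R}^2$, Amer. Math. Monthly 123(5) (2016), 491–496.
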